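# How Much Can Gradient Averaging Lighten Gradient Noise? Sharp Tail Laws for SGD with Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. (2020) attribute the slow escape of Adam from local basins partly to its exponential gradient average, which they argue gives lighter gradient noise tails than SGD. This work determines how much of that mechanism can be true on a quadratic basin. We compare SGD with its averaged version SGD-M, with momentum $\beta$, at the same learning rate $\eta$. Our results are as follows. (1) On convex problems with commuting sample Hessians bounded by $L$, the noise of SGD has all moments whenever $\eta L<2$. For each even $p\ge4$, SGD-M keeps a finite $p$-th moment on all such problems and for all $\beta$ if and only if $\eta L\le 8/(p+2)$. (2) Without commutativity, it keeps all moments on all convex problems if and only if $\eta L\le2(1-\beta)/(1+\beta)$. (3) The tail indices of SGD and SGD-M can equal $(a,b)$ if and only if $a<2$ or $b>2$. These indices are also the exponents of the escaping times. So averaging preserves finite variance and guarantees nothing more. In the infinite-variance regime it can make the tails arbitrarily heavy.

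## 1 Introduction

Stochastic gradient descent (SGD) and Adam [2] often select different minima of the same loss. One influential explanation starts from the observation that gradient noise has heavy tails [3]. Zhou et al. [1] model both algorithms by Lévy-driven equations and obtain an escaping time of order $\varepsilon^{-\alpha}/m(\mathcal W)$. Here $\varepsilon$ is the noise level, $\alpha$ is the tail index, and $m(\mathcal W)$ measures the jumps that leave the basin.

They give two structural reasons why Adam escapes more slowly. Its preconditioner changes the constant $m(\mathcal W)$, and its gradient average raises the exponent $\alpha$. They assign the same raised exponent to SGD with momentum (SGD-M). The second reason is the stronger one, because it would separate the escaping times polynomially. However, $\alpha$ is an input to their theorem, and the comparison of indices rests on experiments and a smoothing intuition. It is natural to ask how much of this comparison can be proved.

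For a prescribed noise sequence, averaging cannot change the tail index, because the noise can be recovered from two consecutive averages. Any effect must come from feedback: averaging changes the iterates, and the iterates change the noise. We study this feedback for the discrete algorithms on quadratic losses, the standard model in which SGD generates its own power-law tails [5, 6]. We make three contributions.

Firstly, we find the exact learning rate at which averaging destroys each even moment. On convex problems with commuting Hessians, the $p$-th moment is safe for every momentum exactly when $\eta L\le8/(p+2)$. For example, at $\eta=1/L$ the worst tail index of SGD-M is exactly $6$, whereas SGD has all moments. The difficulty is to cover every $\beta$ with no loss in the constant. We dominate the algorithm by a system with Poisson gradient arrivals. We then find a change of variable under which the moment equations of that system have nonnegative coefficients.

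Next, for each fixed $\beta$ and arbitrary convex quadratic samples, we find the exact learning rate at which averaging starts to create power laws. For $\beta=0.9$ it is $1/19$ of the rate that SGD tolerates.

Finally, we determine all possible pairs of tail indices of the two algorithms. The only constraint is that an index of at least $2$ for SGD forces an index above $2$ for SGD-M. In the range $\alpha<2$ considered in [1], there is no constraint at all.

## 2 Related Work

Power laws for linear random recursions go back to Kesten [4]. They were established for SGD in [5, 6, 7]. Hodgkinson and Mahoney [6] include momentum in their general framework and suggest that its geometric decay can prevent heavy tails. Dang et al. [8] study momentum under additive stable noise, whose index is fixed in advance. Jin et al. [9] trace sharper tail bounds for Adam to its second-moment normalization, a different mechanism from the one studied here.

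Second moments are well understood. Exact criteria are known for SGD [10], for scalar SGD-M [11], and for outer Nesterov momentum [12]. Andreyev et al. [11] also show that, to leading order in the noise-dominated regime, SGD-M has the same mean-square threshold as SGD. Everett and Paquette [13] find that momentum does not lower the noise floor in their high-dimensional model. Our Lemma 1 is a calculation of this type, and we claim no novelty for it. Known divergence examples with accelerated tuning [14] lose the second moment, while the examples in our Theorems 1 and 3 keep it. We know of no earlier sharp threshold for higher moments that is uniform in $\beta$, and no classification of the pairs of indices.

Several of our tools are borrowed. The iterate-averaging form of momentum and its energy function appear in [15]. The averaging method behind Theorem 2, including the factor $p(p+2)$, is classical for weakly perturbed oscillators [16, 17]. It only describes the limit $\beta\to1$. The proof of Theorem 1 uses the cut criterion for convex order [18], and a transform to a second-order equation in the style of Frisch and Lloyd [19]. The positive half of Theorem 3 is a circle-criterion argument, as in [20]. Its rotating example is inspired by the cycles in [21].

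## 3 Gradient Noise of Algorithms in a Quadratic Basin

### 3.1 SGD and SGD-M

At iteration $t$ the algorithm samples the loss $\frac12\theta^\top H_t\theta-\varepsilon\zeta_t^\top\theta$ on $\mathbb R^d$, with gradient $g_t=H_t\theta_t-\varepsilon\zeta_t$. Starting from $\theta_0=0$ and $m_{-1}=0$, it runs

$$m_t=\beta m_{t-1}+(1-\beta)g_t,\qquad \theta_{t+1}=\theta_t-\eta m_t. \tag{1}$$

This is SGD for $\beta=0$ and SGD-M for $\beta\in(0,1)$. We omit the transient bias correction. A *problem* is a sampling law that satisfies the following assumption.

**Assumption 1.** The sequences $(H_t)$ and $(\zeta_t)$ are i.i.d., independent of each other, and take finitely many values. Each $H_t$ is symmetric, and $H=\mathbb EH_t$ obeys $0\prec\eta H\prec2I$. Moreover, $\mathbb E\zeta_t=0$ and $\mathbb E\zeta_t\zeta_t^\top\succ0$.

The escaping set of [1] uses a fixed limiting preconditioner $Q$ for Adam. Adam with such a frozen preconditioner is also of the form (1), in the variable $Q^{1/2}\theta$ and with Hessians $Q^{-1/2}H_tQ^{-1/2}$.

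### 3.2 Tail Index and Escaping Time

The gradient noise is $u_t=H\theta_t-g_t$. Its exponential average is $\bar u_t=\beta\bar u_{t-1}+(1-\beta)u_t$, with $\bar u_{-1}=0$. The state $Y_t=(\theta_t,\theta_{t-1})$, with $\theta_{-1}=0$, obeys

$$Y_{t+1}=A_tY_t+\varepsilon B\zeta_t,\qquad A_t=\begin{pmatrix}(1+\beta)I-(1-\beta)\eta H_t&-\beta I\\ I&0\end{pmatrix},\qquad B=\begin{pmatrix}(1-\beta)\eta I\\0\end{pmatrix}.$$

**Definition 1.** Let $\Pi_n=A_{n-1}\cdots A_0$ and $\Lambda_\beta(p)=\lim_n\frac1n\log\mathbb E\|\Pi_n\|^p$. The tail index is $\alpha_\beta=\sup\{p>0:\Lambda_\beta(p)<0\}$, with $\sup\emptyset=0$.

The following standard facts justify this name. Appendix D.2 proves them under our assumptions.

**Proposition 1.** Suppose $\alpha_\beta>0$ and $\varepsilon>0$.

1. Each of $\theta_t$, $u_t$ and $\bar u_t$ has $p$-th moments bounded in $t$ for $p<\alpha_\beta$, and unbounded for $p>\alpha_\beta$.
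2. Let $\Omega$ be a bounded neighborhood of $0$ and $\Gamma=\min\{t:\theta_t\notin\Omega\}$. Then $\log\mathbb E\Gamma/\log(1/\varepsilon)\to\alpha_\beta$ as $\varepsilon\to0$.

Thus the escaping time has the same form $\varepsilon^{-\alpha}$ as in [1], at logarithmic precision. Here $\varepsilon$ is the noise level at the minimizer and $\eta$ is fixed.

## 4 Analysis of Tails under Gradient Averaging

We call a problem *$L$-convex* if $0\preceq H_t\preceq LI$. We call it *commuting* if all values of $H_t$ commute, which includes all one-dimensional and all coordinate-separable problems.

When $\eta L<2$, every $L$-convex problem has $\alpha_0=\infty$. If also $H_t\succ0$, every SGD step is a strict contraction, so the noise of SGD is bounded. Our main theorem says how much of this survives averaging.

**Theorem 1.** Let $p\ge4$ be an even integer and $0<\eta L<2$.

1. If $\eta L\le8/(p+2)$, then $\alpha_\beta>p$ for every commuting $L$-convex problem and every $\beta\in[0,1)$.
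2. If $\eta L>8/(p+2)$, there is a one-dimensional $L$-convex problem on which SGD has bounded noise, while $2<\alpha_\beta<p$ for all $\beta$ close to $1$.

Moreover, the infimum $\alpha^*$ of $\alpha_\beta$ over all $\beta$ and all commuting $L$-convex problems obeys

$$2\Big\lfloor\frac4{\eta L}\Big\rfloor-2\ \le\ \alpha^*\ \le\ \frac8{\eta L}-2 .$$

The proof is in Appendix C.1. The two bounds coincide whenever $4/(\eta L)$ is an integer.

Consider $\eta=1/L$ and any $\delta>0$. There is a basin which, for small $\varepsilon$, SGD never leaves and SGD-M with a suitable $\beta$ leaves within $\varepsilon^{-6-\delta}$ expected steps. This is the opposite of the ordering suggested in [1]. The exponent $6$ cannot be lowered on any commuting $L$-convex problem.

### 4.1 Heavy Tails Created by Averaging

The extremal examples use large momentum. The iterate then oscillates around the minimizer, and random curvature feeds energy into the oscillation. In this limit the constant of Theorem 1 also holds for generic noncommuting problems and all real $p\ge2$.

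**Theorem 2.**

1. If $d=1$ and $H_t$ has mean $\lambda$ and variance $\sigma^2>0$, then
$$\lim_{\beta\to1}\alpha_\beta=\max\Big\{\frac{8\lambda}{\eta\sigma^2}-2,\ 0\Big\}.$$
2. Consider an $L$-convex problem with $\eta L<2$. Suppose the eigenvalues of $H$ obey $\sum_jn_j\sqrt{\lambda_j}\ne0$ for all integer vectors with $0<\|n\|_1\le4$. Then $\liminf_{\beta\to1}\alpha_\beta\ge8/(\eta L)-2$.

The proof is in Appendix C.2. Large momentum is not needed to create a power law, as the next result shows.

**Theorem 3.** Fix $\beta\in(0,1)$ and $0<\eta L<2$. Then $\alpha_\beta=\infty$ for all $L$-convex problems in all dimensions if and only if

$$\eta L\le\frac{2(1-\beta)}{1+\beta}.$$

Above this threshold there is a counterexample in dimension two with rank-one sample Hessians.

The proof is in Appendix C.3.

### 4.2 Analysis of the Tail Gap between SGD and SGD-M

We now drop the restriction $\eta L<2$, so that SGD may have heavy tails of its own.

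**Theorem 4.** Let $a\in(0,\infty]$ and $b\in(0,\infty)$. A problem and a momentum $\beta\in(0,1)$ with $(\alpha_0,\alpha_\beta)=(a,b)$ exist if and only if

$$a<2\quad\text{or}\quad b>2.$$

In that case, for every $\beta$ close enough to $1$, the problem can be chosen one-dimensional with strictly positive sample curvatures.

The proof is in Appendix C.4. By Proposition 1, this also lists all possible pairs of escaping exponents in these ranges. Given only the index of SGD, the strongest valid version of the smoothing claim is

$$\alpha_0\ge2\ \Longrightarrow\ \alpha_\beta>2.$$

This does not contradict the measurements in [1]. It shows that a proof of lighter tails for Adam must use its adaptive normalization or further properties of the data.

## 5 Examples

We ran no experiments. The scalar examples below follow from Theorem 2 and the identity $\Lambda_0(p)=\log\mathbb E|1-\eta H_t|^p$.

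| Values of $\eta H_t$ | Probabilities | $\alpha_0$ | $\lim_{\beta\to1}\alpha_\beta$ |
|---|---|---|---|
| $0.01,\ 1.91$ | $0.9,\ 0.1$ | $\infty$ | $\approx2.92$ |
| $0,\ 1,\ 10$ | $45/72,\ 26/72,\ 1/72$ | $3/2$ | $2/3$ |
| $0,\ 3/2,\ 5/2$ | $1/3,\ 1/3,\ 1/3$ | $1$ | $154/19$ |

In the second row, SGD has an index in the range modeled by [1], and averaging destroys even the first moment. In the third row, averaging lightens the tails as [1] predicts.

## 6 Conclusion

On a quadratic basin, exponential gradient averaging preserves finite variance and imposes no other relation between tail indices. On convex problems it creates power laws that SGD does not have, at learning rates that we determined exactly. We have not proved the threshold $8/(p+2)$ uniformly in $\beta$ for non-even $p$ or for noncommuting Hessians. We also do not treat a preconditioner that changes over time.

## Broader Impacts

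This work is theoretical. It suggests that tuning momentum by variance alone can overlook rare, large excursions of the loss.

## Appendix A Structure of This Document

Appendix B fixes notation and states an auxiliary lemma. Appendix C proves the four theorems. Appendix D proves the lemma and Proposition 1. The proof of Theorem 2 uses none of the other theorems.

## Appendix B Notations and Auxiliary Lemmas

We absorb $\eta$ into $H_t$ and $\zeta_t$, so that $\eta=1$, and we write $c$ for $\eta L$. Except in Appendix D.2, we set $\varepsilon=0$ and allow any initial state. Let $\xi_t=H_t-H$.

**Growth exponents.** The sequence $\mathbb E\|\Pi_n\|^p$ is submultiplicative, so $\Lambda_\beta$ exists. It is convex, and it is unchanged by an invertible linear change of state. By Jensen's inequality, $\Lambda_\beta<0$ on $(0,\alpha_\beta)$. If $\alpha_\beta>0$, convexity gives $\Lambda_\beta>0$ on $(\alpha_\beta,\infty)$.

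Since $A_t$ is bounded, $\Lambda_\beta(p+s)\le\Lambda_\beta(p)+Cs$ for $s\ge0$. Hence $\Lambda_\beta(p)<0$ implies $\alpha_\beta>p$, and $\alpha_\beta\ge p$ implies $\Lambda_\beta(p)\le0$.

We use two further facts.

**(F1)** Let $V$ be continuous, homogeneous of degree $p$, and positive away from $0$. If $\mathbb EV(\Pi_ny)\le\varrho V(y)$ for all $y$, then iteration gives $\Lambda_\beta(p)\le\frac1n\log\varrho$. The same holds with both inequalities reversed. By compactness, $\mathbb EV(\Pi_ny)<V(y)$ for all $y\neq0$ implies $\Lambda_\beta(p)<0$.

**(F2)** If a linear map of a finite-dimensional space preserves a closed, pointed convex cone with nonempty interior, then its spectral radius is an eigenvalue [22, Chapter 1].

For $\beta=0$ we may use $\theta_t$ alone as the state. If $0\preceq H_t\preceq cI$ with $c<2$, then $\|(I-H_t)\theta\|^2\le\|\theta\|^2-(2-c)\theta^\top H_t\theta$. So (F1) gives $\alpha_0=\infty$.

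**Averaging coordinates.** Put $\kappa=\beta/(1-\beta)$, $x_t=\theta_{t-1}$ and $z_t=\theta_t-\kappa m_{t-1}$. Then (1) becomes

$$x_{t+1}=\theta_t=\beta x_t+(1-\beta)z_t,\qquad z_{t+1}=z_t-H_t\theta_t. \tag{2}$$

**Mean recursion.** For $0<\lambda<2$, let $s(\lambda)=1+\beta-(1-\beta)\lambda$. Since $|s(\lambda)|<1+\beta$, the recursion $\psi_{n+1}=s(\lambda)\psi_n-\beta\psi_{n-1}$ is exponentially stable. Let $\psi_n(\lambda)$ be its solution with $\psi_0=0$ and $\psi_1=1-\beta$. For any $\varepsilon$,

$$\theta_t=\mathbb E\theta_t+\sum_{i<t}\psi_{t-i}(H)\,u_i, \tag{3}$$

and $\mathbb E\theta_t$ decays exponentially.

**Lemma 1.** If $\alpha_0\ge2$, then $\alpha_\beta>2$ for every $\beta\in(0,1)$.

## Appendix C Proofs of Results in Sec. 4

### C.1 Proof of Theorem 1

Steps 1–5 prove part 1, so assume $c\le8/(p+2)$ and $\beta>0$. After simultaneous diagonalization, it suffices to treat a scalar curvature $h_t\in[0,c]$ with positive mean. For $y=(z,x)$, define

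$$S_\rho y=(z,\ \rho x+(1-\rho)z),\qquad K_hy=(z-hx,\ x).$$

By (2), one iteration is $y\mapsto K_{h_t}S_\beta y$. Note that $S_\rho S_{\rho'}=S_{\rho\rho'}$.

For $w>0$, let $R$ have distribution function $\rho^w$ on $[0,1]$. On homogeneous polynomials of degree $p$, define

$$(\mathcal P_wV)(y)=\mathbb EV(K_cS_Ry).$$

This describes continuous averaging, interrupted by gradients of curvature $c$ that arrive at Poisson rate $w$.

**Step 1. It suffices to show that every $\mathcal P_w$ has spectral radius below $1$.**

Let $q=\mathbb Eh_t/c\in(0,1]$ and choose $w=q\beta/(1-\beta)$. Let $R'$ equal $\beta$ with probability $q$, and equal an independent copy of $\beta R$ otherwise. Then $\mathbb ER'=\beta(q+w)/(w+1)=w/(w+1)=\mathbb ER$.

Since $\beta^{-w}\le e^{w(1-\beta)/\beta}=e^q$, the distribution functions satisfy

$$F_{R'}(\rho)=(1-q)\beta^{-w}\rho^w\le F_R(\rho)\quad(\rho<\beta),\qquad F_{R'}(\rho)=1\ge F_R(\rho)\quad(\rho\ge\beta).$$

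The means are equal, so every smooth convex $\varphi$ obeys

$$\mathbb E\varphi(R)-\mathbb E\varphi(R')=\int_0^1(F_{R'}-F_R)(\rho)\,\big(\varphi'(\rho)-\varphi'(\beta)\big)\,d\rho\ge0. \tag{4}$$

Suppose $\mathcal P_w$ has spectral radius below $1$. Put $V_0(y)=\|y\|^p$, $V=\sum_{n\ge0}\mathcal P_w^nV_0$ and $W=\mathcal P_wV=V-V_0$. Both $V$ and $W$ are convex and positive away from $0$.

Fix $y\ne0$. The function $\varphi(\rho)=V(K_cS_\rho y)$ is convex, because $S_\rho y$ is affine in $\rho$. Likewise, $W(K_hS_\beta y)$ is convex in $h$. Therefore

$$\begin{aligned}
\mathbb EW(K_{h_t}S_\beta y)&\le qW(K_cS_\beta y)+(1-q)W(S_\beta y)\\
&=q\varphi(\beta)+(1-q)\mathbb E\varphi(\beta R)-qV_0(K_cS_\beta y)\\
&<\mathbb E\varphi(R')\le\mathbb E\varphi(R)=W(y).
\end{aligned}$$

The last line uses the invertibility of $K_cS_\beta$ and (4). By (F1), $\alpha_\beta>p$.

**Step 2. It suffices to exclude the eigenvalue $1$.**

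The map $\mathcal P_w$ preserves the cone of nonnegative forms, so by (F2) its spectral radius is an eigenvalue. This radius is continuous in $w$. As $w\to0$, $\mathcal P_w$ tends to composition with $K_cS_0:(z,x)\mapsto((1-c)z,z)$. The limiting operator has spectral radius $|1-c|^p<1$.

So it is enough to show that $1$ is never an eigenvalue. Suppose, for a contradiction, that it is one for some $w>0$.

**Step 3. The moment equations.**

The semigroup $S_{e^{-s}}$ has generator $\mathcal D=(z-x)\partial_x$, and $-\log R$ is exponential with rate $w$. Hence $\mathcal P_w=w(w-\mathcal D)^{-1}\mathcal K$, where $\mathcal KV=V\circ K_c$. It follows that $\mathcal D+w(\mathcal K-I)$ is singular. Let $\ell$ be a nonzero linear functional that vanishes on its range.

Put $N_j=\ell\big((z-x)^jx^{p-j}\big)$. Applying the operator to this basis gives, for $0\le j\le p$,

$$(p-j)N_{j+1}-jN_j+w\sum_{i=1}^j\binom ji(-c)^iN_{j-i}=0. \tag{5}$$

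If $N_0=0$, then (5) forces $N_1=\dots=N_p=0$. So we may normalize $N_0=1$. Set $N_{p+1}=0$, and define the later $N_j$ by imposing (5) for $j>p$. The formal power series $n(k)=\sum_jN_jk^j/j!$ then satisfies

$$n''+\frac{k-p}{k}\,n'=-w\,\frac{1-e^{-ck}}{k}\,n,\qquad n(0)=1. \tag{6}$$

All series below are formal, so no convergence is needed.

**Step 4. A change of variable with nonnegative coefficients.**

The signs in (5) alternate. We remove the alternation by an inverse incomplete gamma function, which we define algebraically.

Let $D=\tau\,d/d\tau$. Define $k=\sum_{j\ge1}k_j\tau^j$ and $r=\sum_{j\ge1}r_j\tau^j$ by

$$k_1=1,\qquad (D+p+1)r=k,\qquad Dk=\frac{k}{1-r}. \tag{7}$$

Equivalently, $r_j=k_j/(j+p+1)$, and $(j-1)k_j$ is the coefficient of $\tau^j$ in $kr/(1-r)$. That coefficient involves only lower indices. So the series are well defined, all $k_j$ and $r_j$ are nonnegative, and $k_2=1/(p+2)$.

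From $k'=(k/\tau)/(1-r)$ and (7) we get

$$D\log k'=\frac{r+Dr}{1-r}=p+\frac{k-p}{1-r}. \tag{8}$$

Since $1/(1-r)=\tau k'/k$, this says $k''-\frac p\tau k'=\frac{k-p}{k}k'^2$. By the chain rule and (6), the series $f(\tau)=n(k(\tau))$ obeys

$$f''-\frac p\tau f'=-wc\,\Phi f, \tag{9}$$

where

$$\Phi=\frac{1-e^{-ck}}{ck}\,k'^2=\frac{\sinh(ck/2)}{ck/2}\,e^{\Theta},\qquad \Theta=2\log k'-\frac{ck}2.$$

The series $\Theta$ has no constant term. By (7) and (8),

$$D\Theta=\frac1{1-r}\sum_{j\ge1}\Big[2(j+1)-\frac c2(j+p+1)\Big]r_j\tau^j .$$

Because $c\le8/(p+2)$, the bracket is at least $2p(j-1)/(p+2)\ge0$. So $\Theta$ has nonnegative coefficients, and hence so does $\Phi=\sum_i\Phi_i\tau^i$. Moreover $\Phi_0=1$, and the term $c^2k^2/24$ of the first factor gives $\Phi_3\ge c^2k_2/12>0$.

**Step 5. The contradiction.**

Write $f=\sum_jf_j\tau^j$, with $f_0=1$. Comparing coefficients in (9) gives

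$$j(p+1-j)f_j=wc\sum_{i=0}^{j-2}\Phi_if_{j-2-i}\qquad(j\ge1).$$

By induction, $f_j\ge0$ for all $j\le p$, and $f_j>0$ for even $j\le p$. Now take $j=p+1$. The left side vanishes, while the right side is at least $wc\,\Phi_3f_{p-4}>0$. This contradiction proves part 1.

**Step 6. Sharpness.**

Let $h_t=c$ with probability $s$, and $h_t=s^2$ otherwise. For small $s$ both values lie in $(0,2)$, so SGD has bounded noise. As $s\to0$, we have $\mathbb Eh_t/\operatorname{Var}h_t\to1/c$. By Theorem 2, $\lim_{\beta\to1}\alpha_\beta$ can be made arbitrarily close to $8/c-2>2$. This proves part 2 and the upper bound on $\alpha^*$.

For $c\le4/3$, the lower bound on $\alpha^*$ is part 1 with $p=2\lfloor4/c\rfloor-2$. For $4/3<c<2$, it follows from Lemma 1. ∎

### C.2 Proof of Theorem 2

**Step 1. Expansion of one iteration.**

Let $\delta=\sqrt{1-\beta}$, $X=\sqrt\kappa H^{1/2}x$ and $\Xi=\xi_tH^{-1/2}$. Use the state $y=(z,X)$ with $\|y\|=1$, and mark its value after one iteration by a prime. By (2), $\theta=\delta H^{-1/2}X+O(\delta^2)$ and

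$$z'=z-\delta H^{1/2}X-\delta\,\Xi X+O(\delta^2),\qquad X'=X+\delta H^{1/2}z+O(\delta^2). \tag{10}$$

Using $\kappa(\theta-x)=z-\theta$, we also have the exact identity

$$\|y'\|^2-\|y\|^2=-2\langle\xi_t\theta,z-\theta\rangle-2\langle H_t\theta,\theta\rangle+\|H_t\theta\|^2-\kappa\|H^{1/2}(\theta-x)\|^2 .$$

The first term has mean zero and equals $-2\delta\langle\Xi X,z\rangle+O(\delta^2)$. The other terms are $O(\delta^2)$, as $\theta-x=\delta^2(z-x)$. For any $p>0$, Taylor's formula gives $\mathbb E\|y'\|^p=1+\frac p2\delta^2U(y)+O(\delta^3)$, where

$$U=-2\|X\|^2+X^\top HX-z^\top Hz+\mathbb E\|\Xi X\|^2+(p-2)\,\mathbb E\langle\Xi X,z\rangle^2 .$$

**Step 2. Averaging over the oscillation.**

Let $\mathcal J$ be differentiation along the orthogonal flow $\dot z=-H^{1/2}X$, $\dot X=H^{1/2}z$. On polynomials of degree at most four, $\mathcal J$ is skew-adjoint for the standard Gaussian inner product. So $U=\bar U-\mathcal J\chi$, where $\chi$ is a polynomial and $\bar U$ is the time average of $U$ along the flow.

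Put $V(y)=\|y\|^p\big(1+\frac p2\delta\chi(y/\|y\|)\big)$, which is positive for small $\delta$. By (10) and $\mathbb E\Xi=0$,

$$\mathbb EV(y')-V(y)=\tfrac p2\delta^2\bar U(y)+O(\delta^3)\qquad(\|y\|=1).$$

Taking extrema over the unit sphere, (F1) yields

$$\tfrac p2\min\bar U-O(\delta)\ \le\ \delta^{-2}\Lambda_\beta(p)\ \le\ \tfrac p2\max\bar U+O(\delta). \tag{11}$$

**Step 3. Evaluation of the average.**

In an eigenbasis of $H$, write $(z_j,X_j)=\sqrt{I_j}(\cos\phi_j,\sin\phi_j)$ with $\sum_jI_j=1$. The flow is $\dot\phi_j=\sqrt{\lambda_j}$. Under the eigenvalue condition, which is automatic for $d=1$, $\bar U$ is the average over independent uniform phases. The functions $\cos\phi_j\sin\phi_k$ are then orthogonal. With $e_{jk}=\mathbb E\,\Xi_{jk}^2$, we obtain

$$\bar U=-1+\frac12\sum_{j,k}e_{jk}I_k+\frac{p-2}4\sum_kI_k\Big(\frac12e_{kk}I_k+\sum_{j\ne k}e_{jk}I_j\Big). \tag{12}$$

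For $d=1$ we have $e_{11}=\sigma^2/\lambda$, so

$$\frac{\Lambda_\beta(p)}{1-\beta}=\frac p2\Big[\frac{(p+2)\sigma^2}{8\lambda}-1\Big]+O\big(\sqrt{1-\beta}\big). \tag{13}$$

This proves part 1. For fixed $p$, the error in (13) is uniform over laws on a fixed finite subset of $(0,\infty)$. Indeed, $\lambda$ then stays in a compact subset of $(0,\infty)$, and $\mathcal J$ is $\sqrt\lambda$ times a fixed operator. So the coefficients of $\chi$ can be kept bounded.

For part 2, $\mathbb E\xi_t^2\preceq\mathbb EH_t^2\preceq cH$ gives $\sum_je_{jk}\le c$ for every $k$. Relabel so that $I_1$ is the largest $I_j$. The last sum over $k$ in (12) is then at most

$$cI_1\max\{I_1/2,\,1-I_1\}+cI_1(1-I_1)=c\max\{I_1-I_1^2/2,\ 2I_1(1-I_1)\}\le c/2.$$

Thus $\bar U\le c(p+2)/8-1$ for $p\ge2$. By (11), $\Lambda_\beta(p)<0$ whenever $2\le p<8/c-2$ and $\beta$ is close enough to $1$. ∎

### C.3 Proof of Theorem 3

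**Step 1. At or below the threshold.**

Let $V_t=\|z_t\|^2+\beta(1-\beta)^{-2}\|m_{t-1}\|^2$, a positive definite form of the state. Expanding with (1) and (2) gives

$$V_{t+1}-V_t=-2\langle g_t,\theta_t\rangle+\frac{1+\beta}{1-\beta}\|g_t\|^2-\frac{\beta(1+\beta)}{1-\beta}\|g_t-m_{t-1}\|^2 .$$

We have $\|g_t\|^2\le c\langle g_t,\theta_t\rangle$. So the first two terms have a nonpositive sum when $c\le2(1-\beta)/(1+\beta)$, and $V_t$ never increases.

Choose $n$ so that $n$ steps of the mean recursion strictly decrease $V$ from every nonzero state. Suppose $V_n=V_0>0$ almost surely. Then $g_t=m_{t-1}$ for all $t<n$. The trajectory is therefore deterministic and equals its mean, which contradicts the choice of $n$.

Hence $\mathbb EV_n^{p/2}<V_0^{p/2}$ for all $p>0$ and all nonzero initial states. By (F1), $\alpha_\beta=\infty$.

**Step 2. Above the threshold.**

Identify $\mathbb R^2$ with $\mathbb C$. The sequences $\theta_t=\omega^t$ and $g_t=\mu\omega^t$ satisfy $\theta_{t+1}=(1+\beta)\theta_t-\beta\theta_{t-1}-(1-\beta)g_t$ when

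$$\frac1\mu=\frac1{1-\omega}+\frac\beta{\omega-\beta}.$$

For $\omega=e^{2\pi i/n}$, the first term has real part $1/2$. So as $n\to\infty$,

$$\operatorname{Re}\frac1\mu\to\frac{1+\beta}{2(1-\beta)}>\frac1c.$$

By continuity, we can choose $n\ge3$ and $\omega=\varrho e^{2\pi i/n}$ with $\varrho>1$ and $\operatorname{Re}(1/\mu)>1/c$.

Define the real matrices $M_t=g_tg_t^\top/\langle g_t,\theta_t\rangle$. They are positive semidefinite of rank one, have norm $1/\operatorname{Re}(1/\mu)<c$, and satisfy $M_t\theta_t=g_t$. They repeat every $n$ steps, and their average is a positive multiple of $I$.

Sample $H_t$ uniformly from $M_0,\dots,M_{n-1}$. With probability at least $n^{-t}$, the first $t$ samples arrive in cyclic order. The state above then grows by the factor $\varrho^t$. Thus $\Lambda_\beta(p)\ge p\log\varrho-\log n$, and $\alpha_\beta<\infty$. ∎

### C.4 Proof of Theorem 4

Necessity is Lemma 1. For sufficiency, suppose $a<2$ or $b>2$. We use scalar laws $\nu$ with finite support in $(0,\infty)$, positive variance and mean below $2$. Write $\bar\alpha(\nu)=8\mathbb Eh/\operatorname{Var}h-2$.

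**Step 1. Two laws with $\alpha_0=a$ and $\bar\alpha(\nu_-)<b<\bar\alpha(\nu_+)$.**

First let $a=\infty$, so that $b>2$. Every law supported in $(0,2)$ has $\alpha_0=\infty$. Take $\nu_-$ from Step 6 of Appendix C.1, with $c$ close to $2$. Take $\nu_+$ uniform on $\{1-s,1+s\}$, with $s$ small.

Now let $a<\infty$, and put $\phi(h)=|1-h|^a-1$. This is negative on $(0,2)$ and positive on $(2,\infty)$. Any law with $\mathbb E\phi(h)=0$ and an atom above $2$ has $\alpha_0=a$, by strict convexity of $p\mapsto\mathbb E|1-h|^p$.

For $0<s<2<v$, let $\nu_{s,v}$ be the unique law on $\{s,v\}$ with $\mathbb E\phi=0$. As $s\to0$, its mass at $v$ is asymptotic to $as/\phi(v)$. So its mean tends to $0$, and

$$\bar\alpha(\nu_{s,v})\to\frac{8(\phi(v)+av)}{av^2}-2 .$$

This limit tends to $2$ as $v\downarrow2$. If $a<2$, it tends to $-2$ as $v\to\infty$. In either allowed case we obtain $\nu_-$, with mean below $1$.

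Next take $\nu_+=(1-s)\nu_{2-s,2+s}+s\nu_-$ for a new small $s$. Since $\phi(2\pm s)=\pm as+O(s^2)$, the law $\nu_{2-s,2+s}$ has mean $2+O(s^2)$. So the mean of $\nu_+$ is below $2$ and tends to $2$, while its variance is $O(s)$. Hence $\bar\alpha(\nu_+)>b$ for small $s$.

**Step 2. Attaining $b$ exactly.**

Every mixture of $\nu_-$ and $\nu_+$ has $\alpha_0=a$ and mean below $2$. The function $\bar\alpha$ is continuous along these mixtures. Choose a closed interval of mixture weights inside $(0,1)$ such that $\bar\alpha\ge2b/3$ throughout, with $\bar\alpha<b$ at one end and $\bar\alpha>b$ at the other.

Fix any $\beta$ close enough to $1$. By the uniform estimate (13), $\Lambda_\beta(b/2)<0$ on the whole interval, and $\Lambda_\beta(b)$ has opposite signs at its ends.

If every atom's probability changes by a factor in $[e^{-s},e^s]$, then $\Lambda_\beta(b)$ changes by at most $s$. So $\Lambda_\beta(b)$ is continuous on the interval, and it vanishes for some mixture. For that mixture, convexity and $\Lambda_\beta(b/2)<0$ give $\alpha_\beta=b$. ∎

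## Appendix D Proofs of Auxiliary Results

### D.1 Proof of Lemma 1

Work in an eigenbasis of $H$, on symmetric matrices with the trace inner product. Let $\mathcal N(X)=\mathbb E\,\xi_tX\xi_t$.

**Step 1.** The second-moment map of SGD is $X\mapsto(I-H)X(I-H)+\mathcal N(X)$. It is self-adjoint. Its spectral radius is at most $1$, because $\Lambda_0(2)\le0$. Hence

$$\langle X,\mathcal NX\rangle\le\sum_{j,k}(\lambda_j+\lambda_k-\lambda_j\lambda_k)X_{jk}^2. \tag{14}$$

**Step 2.** The map $\mathcal G(X)=\sum_n\psi_n(H)X\psi_n(H)$ multiplies $X_{jk}$ by $G=\sum_n\psi_n(\lambda_j)\psi_n(\lambda_k)$. Put

$$G_+=\sum_n\psi_{n+1}(\lambda_j)\psi_n(\lambda_k),\qquad G_-=\sum_n\psi_n(\lambda_j)\psi_{n+1}(\lambda_k),\qquad s_j=s(\lambda_j).$$

The recursion for $\psi_n$ gives $G_+=s_jG-\beta G_-$ and $G_-=s_kG-\beta G_+$, as well as

$$G-(1-\beta)^2=(s_js_k+\beta^2)G-\beta(s_jG_++s_kG_-).$$

Solving these equations,

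$$\frac1G=\lambda_j+\lambda_k-\frac{1-\beta}{1+\beta}\lambda_j\lambda_k+\frac{\beta(\lambda_j-\lambda_k)^2}{1-\beta^2}>\lambda_j+\lambda_k-\lambda_j\lambda_k>0.$$

By (14), all eigenvalues of the self-adjoint map $\mathcal G^{1/2}\mathcal N\mathcal G^{1/2}$ are below $1$. The similar map $\mathcal G\mathcal N$ preserves the positive semidefinite cone. By (F2), its spectral radius is below $1$.

**Step 3.** In (3), the terms $u_i=-\xi_i\theta_i$ are martingale differences. So $\Sigma_T=\sum_{t\le T}\mathbb E\theta_t\theta_t^\top$ satisfies

$$\Sigma_T\preceq\sum_{t\ge0}(\mathbb E\theta_t)(\mathbb E\theta_t)^\top+\mathcal G\mathcal N\Sigma_T.$$

Iterating this inequality bounds $\Sigma_T$ uniformly in $T$, for every initial state. Hence $\sum_t\mathbb E\|\Pi_t\|^2<\infty$. Submultiplicativity gives $\Lambda_\beta(2)<0$. ∎

### D.2 Proof of Proposition 1

Here $C$ and $c_0$ denote positive constants independent of $\varepsilon$.

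**Step 1. Exponents $p<\alpha_\beta$.**

We have $Y_t=\varepsilon\sum_{i<t}A_{t-1}\cdots A_{i+1}B\zeta_i$. The $p$-th moments of the summands decay geometrically in $t-i$, so $\sup_t\mathbb E\|Y_t\|^p\le C\varepsilon^p$. Markov's inequality gives $\mathbb P(\Gamma\le n)\le Cn\varepsilon^p$, and thus $\mathbb E\Gamma\ge c_0\varepsilon^{-p}$.

**Step 2. Moments with $p>\alpha_\beta$.**

For each value of $A_1$, the map $(\zeta_0,\zeta_1)\mapsto v=A_1B\zeta_0+B\zeta_1$ is a linear bijection. So the finitely many values of $v$ affinely span $\mathbb R^{2d}$. Hence, for any matrix $M$ and vector $y$, some value of $v$ satisfies $\|y+\varepsilon Mv\|\ge c_0\varepsilon\|M\|$.

Take $M=A_{n+1}\cdots A_2$, and condition on everything except $\zeta_0$ and $\zeta_1$. From any initial state and for all $R>0$, we get

$$\mathbb P(\|Y_{n+2}\|\ge c_0\varepsilon R)\ge c_0\,\mathbb P(\|\Pi_n\|\ge R). \tag{15}$$

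Since $\Lambda_\beta(p)>0$, the $p$-th moments of $\theta_t$ are unbounded.

By (3) and $\|u_t\|\le C(\|\theta_t\|+\varepsilon)$, the sequences $u_t$ and $\theta_t$ have bounded moments of the same orders. The same holds for $u_t$ and $\bar u_t$, because $u_t=(\bar u_t-\beta\bar u_{t-1})/(1-\beta)$. This proves part 1.

**Step 3. The upper bound on the escaping time.**

Let $p>\alpha_\beta$, $R>1$ and $T=\min\{n:\|\Pi_n\|\ge R\}$. Put $E_n=\max_{i\le n}\mathbb E\|\Pi_i\|^p$. Splitting the product at time $T$ gives

$$E_n\le R^p+(CR)^p\,\mathbb P(T<\infty)\,E_n.$$

Since $E_n\to\infty$, we obtain $\mathbb P(T<\infty)\ge(CR)^{-p}$.

Markov's inequality with an exponent below $\alpha_\beta$ gives $\mathbb P(T=n)\le Ce^{-c_0n}$. So for large $R$, some $n\le C\log R$ satisfies $\mathbb P(\|\Pi_n\|\ge R)\ge c_0R^{-p}/\log R$.

Take $R$ to be a large constant multiple of $1/\varepsilon$. By (15), each block of $n+2$ iterations leaves $\Omega$ with conditional probability at least $c_0\varepsilon^p/\log(1/\varepsilon)$. Therefore $\mathbb E\Gamma\le C\varepsilon^{-p}\log^2(1/\varepsilon)$. Together with Step 1, this proves part 2. ∎
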